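# Hessian-Free Certified Unlearning with Optimal Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning asks for a model that cannot be told apart from one retrained without the deleted data. Qiao et al. (2025) store one vector per training sample and delete by vector addition. In dimension $d$, this takes $O(nd)$ storage and $O(md)$ time to remove $m$ of $n$ samples. They state an approximation error that is exponentially small in $n$. We show that the error is in fact of order $m^2/n^2$, as for Newton-type methods, and we then improve it. Our method also stores a random sample of the interactions among training points, and adds an interaction once all of its points have been deleted. For analytic losses and SGD schedules that weight the samples comparably, the error becomes $O(\min\{m^2/n^2,\ m/n^{3/2}\})$, with the same orders of precomputation, storage and deletion time. When $d\ge n$ and the step sizes have a bounded sum, a second construction extends this to every $m\le n$. Deleting a constant fraction of the data then causes an error of $O(n^{-1/2})$ instead of a constant. Neither convexity nor convergence is required. We prove that the rate is optimal for this storage in high dimension, and we determine the additional error forced by finite smoothness.

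## 1 Introduction

Privacy law allows people to demand the erasure of their records, and a model trained on those records may continue to reveal them. *Machine unlearning* is the task of removing their effect without training again. In its certified form (Guo et al., 2020), the released model must be statistically close to a retrained one. The usual recipe approximates the retrained model and then adds Gaussian noise in proportion to the approximation error. This error therefore governs both the accuracy of the released model and the number of deletions that can be served.

Second-order methods (Sekhari et al., 2021; Suriyakumar & Wilson, 2022) achieve error $O(m^2/n^2)$ for the minimizer of a strongly convex loss, at the price of storing a $d\times d$ matrix. Qiao et al. (2025) linearize the trajectory of stochastic gradient descent (SGD) instead. Their method stores one vector per sample, needs no data at deletion time, and applies to non-convex and unconverged models.

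Their main result (Theorem 4 and Corollary 5) bounds the error by $O(m\rho^n)$ for a constant $\rho<1$. This rate does not hold. Their step sizes decay geometrically, so the contraction factors tend to one, and a one-dimensional example has error of order $m^2/n^2$ (Proposition 1). All three methods thus stop at the same order, and their error does not vanish when a fixed fraction of the data is deleted. This leaves the following question.

> **(Q)** *How closely can the retrained SGD model be approximated with $O(nd)$ storage, $O(md)$ deletion time and no access to the data?*

We answer **(Q)** up to constant factors. The results are listed below and in Table 1.

- **Improved Unlearning Guarantee.** Storing $N$ sampled interactions reduces the error to $O(\min\{m^2/n^2,\ m/(n\sqrt N)\})$ for analytic losses, up to a small constant deletion fraction. Requests are still served online by vector additions. For strongly convex losses the bound is uniform in the training time (Theorem 4).
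- **Arbitrary Forgetting Sets.** Suppose the step sizes have a bounded sum, as in Qiao et al. Then $O(N)$ stored vectors give an unbiased estimate of the retrained model, with error $O(N^{-1/2})$, for every forgetting set and every batch schedule (Theorem 5).
- **Matching Lower Bounds.** No scheme that keeps $N$ vectors, or $Nd$ bits, has a better rate. If only $p$ derivatives of the gradient are bounded, an additional error $(m/n)^p$ is both necessary and sufficient (Theorems 4 and 7).
- **Certification and Deletion Capacity.** The guarantee survives adaptive requests. For fixed privacy and risk targets, the deletion capacity becomes $\Omega(n\min\{1,\sqrt{N/d}\})$, compared with $n/d^{1/4}$ (Theorem 8).

**Table 1: Summary of Results.** The setting is that of Corollary 6, with analytic losses and $d\ge n$. Our error is the root mean square over the randomness of the scheme, for the worst forgetting set. The lower bound requires $d\ge Cn$ and $m\ge 2$.

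| Method | Precomputation | Storage | Unlearning time | Error |
|---|---|---|---|---|
| Sekhari et al. (2021) | $O(nd^2)$ | $O(d^2)$ | $O(d^3+md^2)$ | $\Theta(m^2/n^2)$ |
| Suriyakumar & Wilson (2022) | $O(d^3+nd^2)$ | $O(d^2)$ | $O(d^2+md)$ | $\Theta(m^2/n^2)$ |
| Qiao et al. (2025), corrected | $O(n^2d)$ | $O(nd)$ | $O(md)$ | $\Theta(m^2/n^2)$ |
| **This paper** | $O(n^2d)$ | $O(nd)$ | $O(md)$ | $O(\min\{m^2/n^2,\ m/n^{3/2}\})$ |
| **Lower bound** | any | $O(n)$ vectors or $O(nd)$ bits | any | $\Omega(\min\{m^2/n^2,\ m/n^{3/2}\})$ |

### 1.1 Related Work

**Exact unlearning** (Cao & Yang, 2015; Bourtoule et al., 2021) changes the training procedure so that retraining is cheap. We keep the SGD run unchanged and study **approximate unlearning**. Regehr et al. (2026) determine its statistical cost when storage and time are unrestricted. Three lines of work are closest to ours.

(1) **First-order corrections.** These include the methods in Table 1 and the SGD influence of Hara et al. (2019). Rubinstein & Hopkins (2025) sharpen the analysis of the Newton step and the influence function under local conditions.

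(2) **Higher-order expansions.** Giordano et al. (2019) and Basu et al. (2020) expand a minimizer to higher order in the sample weights. Evaluating these expansions requires either the data or stored higher-order tensors.

(3) **Sketching.** Gunn (2026) sketches the Taylor expansion of a learning algorithm around the full dataset. He obtains error $O(N^{-1/2})$ from $\tilde O(N)$ stored models, assuming that the Frobenius norms of the Taylor coefficients decay quickly. The idea of sampling the higher-order terms is his. If the $r$-th coefficient has norm $(C/\sqrt n)^r$ and the linear term is stored separately, his variance bound also gives the order $m/(n\sqrt N)$ for small $m/n$. His framework covers general arithmetic circuits, while ours covers SGD. For SGD, Theorem 4 needs only conditions on the loss, allows finite smoothness, and reads an $O(m/n)$ fraction of the sketch instead of all of it. Theorem 5 holds even where the expansion around the full dataset diverges, and Theorem 7 shows that the rates are optimal.

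We borrow three further ideas. Random trees have long been used to solve differential equations (McKean, 1975; Penent & Privault, 2022). Patching finitely many local expansions comes from the study of holomorphic maps (Cohen & DeVore, 2016; Li & Zhang, 2026). Using noise to hide an algorithm's randomness from adaptive queries follows Hassidim et al. (2020) and Gupta et al. (2021).

## 2 Problem Formulation

**Learning.** Let $z_1,\dots,z_n$ be the training samples, which we identify with their indices. Let $g_i=\nabla\ell(\cdot;z_i):\mathbb R^d\to\mathbb R^d$. Fix an initial point $w_0$, batches $\mathcal B_t\subseteq[n]$ and step sizes $\eta_t>0$ for $0\le t<T$. With $\mu_t=\eta_t/|\mathcal B_t|$, SGD computes
$$w_{t+1}=w_t-\mu_t\sum_{i\in\mathcal B_t}g_i(w_t).$$
We write $\Gamma_t=\sum_{s<t}\eta_s$ and $\Gamma=\Gamma_T$.

**Unlearning.** Let $U\subseteq[n]$ be a forgetting set with $|U|\le m$. We use the retraining rule of Qiao et al., which keeps the schedule and omits the deleted gradients:
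$$w^{-U}_{t+1}=w^{-U}_t-\mu_t\sum_{i\in\mathcal B_t\setminus U}g_i(w_t^{-U}),\qquad w_0^{-U}=w_0 .$$
An unlearning scheme stores some statistics after training. Given $U$, it computes an approximation $\bar w^{-U}$ and releases $\tilde w^{-U}=\bar w^{-U}+\mathcal N(0,\sigma^2I)$. Its error is
$$\operatorname{err}(U)=\big(\mathbb E\|\bar w^{-U}-w_T^{-U}\|^2\big)^{1/2},$$
where the expectation is over the randomness of the scheme only.

**Definition 1 ($(\epsilon,\delta)$-certified unlearning).** A requester chooses $U_1,\dots,U_k$ in turn, knowing the dataset and the earlier releases but not the scheme's randomness. Let $\mathsf P$ be the law of the resulting transcript. Let $\mathsf I$ be its law when each $\bar w^{-U_j}$ is replaced by $w_T^{-U_j}$. The scheme is $(\epsilon,\delta)$-certified for $k$ releases if, for every requester and every event $A$,
$$\mathsf P(A)\le e^\epsilon\mathsf I(A)+\delta\quad\text{and}\quad\mathsf I(A)\le e^\epsilon\mathsf P(A)+\delta .$$

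The case $k=1$ is the guarantee sought by Qiao et al.

When counting operations, we treat the number of epochs as a constant and charge $O(d)$ for one gradient or Hessian-vector product. A directional derivative of $g_i$ of order $j\ge1$ costs $O(j^22^jd)$, by polarization and Taylor-mode differentiation (Griewank & Walther, 2008). Norms of matrices and multilinear maps are operator norms unless marked otherwise.

## 3 Main Intuition and Construction

Let $\Delta_t=w_t^{-U}-w_t$ and $x_i=\mathbf 1[i\in U]$, and let $H_t$ be the average Hessian of batch $\mathcal B_t$ at $w_t$. Subtracting the two update rules gives
$$\Delta_{t+1}=(I-\eta_tH_t)\Delta_t+\mu_t\sum_{i\in\mathcal B_t}f_{t,i}(\Delta_t),$$
where
$$f_{t,i}(v)=x_i\,g_i(w_t+v)-\big[g_i(w_t+v)-g_i(w_t)-Dg_i(w_t)v\big].$$
For $s<t$, let $\Phi_{t,s}=(I-\eta_{t-1}H_{t-1})\cdots(I-\eta_{s+1}H_{s+1})$, with the empty product equal to $I$.

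**Unlearning with single samples.** Replacing $f_{t,i}(\Delta_t)$ by $f_{t,i}(0)$ yields the approximator of Qiao et al.:
$$a_U=\sum_{u\in U}a_u,\qquad a_u=\sum_{s:\,u\in\mathcal B_s}\mu_s\Phi_{T,s}\,g_u(w_s).$$
It ignores the fact that each deletion changes the effect of the others. The omitted terms are not exponentially small.

**Proposition 1.** *Let $d=1$, $\ell(w;z_i)=(w-1)^2/2$, $w_0=0$, $\eta_t=2^{-t}/4$ and $T\ge2$. With full batches,*
$$|\Delta_T-a_U|\ge |U|^2/(40n^2).$$
*With batches of size one, deleting the first two samples visited gives $|\Delta_T-a_U|\ge1/40$ for every $n$ and $T$.*

The proof is in Appendix B.1. This example meets the hypotheses of Qiao et al., with decay $q=1/2$ and $\rho=1-\eta_0=3/4$, and with gradients bounded on the region visited. Their argument needs a single $\rho$ that bounds $\|I-\eta_tH_t\|$ at every step. Here such a $\rho$ is at least $1-\eta_{T-1}$, and then $\rho^T$ does not decay.

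**Unlearning with interactions.** Let $\rho_t>0$ be known bounds on $\|I-\eta_tH_t\|$. They may exceed one. Put $\phi_{t,s}=\rho_{t-1}\cdots\rho_{s+1}$, and fix a number
$$\tau\ge\max_t\sum_{s<t}\eta_s\phi_{t,s}.$$
For $s<t$ and $i\in\mathcal B_s$, define
$$\pi_t(s,i)=\frac{\mu_s\phi_{t,s}}{\tau},\qquad\Psi_{t,s}=\frac{\tau\,\Phi_{t,s}}{\phi_{t,s}}.$$
Then $\pi_t$ has total mass at most one, $\|\Psi_{t,s}\|\le\tau$, and
$$\Delta_t=\sum_{s,i}\pi_t(s,i)\,\Psi_{t,s}f_{s,i}(\Delta_s).\tag{1}$$
Write $D_i^j(w)=D^jg_i(w)/j!$, and fix an order $2\le p\le\infty$. The terms of degree less than $p$ in the Taylor expansion of $f_{s,i}$ are
$$\hat f_{s,i}(v)=x_i\sum_{0\le j<p}D_i^j(w_s)[v,\dots,v]-\sum_{2\le j<p}D_i^j(w_s)[v,\dots,v].\tag{2}$$

Equation (1) is an expectation, and each term of (2) is multilinear in $v$. We can therefore estimate $\Delta_t$ by choosing one term at random and estimating its arguments independently. The following procedure, $\textsf{Grow}(t)$, does so without knowing $U$. It returns a set $S\subseteq[n]$ and a vector $v$.

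Draw $(s,i)$ from $\pi_t$; with the remaining probability, return $(\emptyset,0)$. Draw $j\ge0$ with probability $\omega_j=2\cdot3^{-j-1}$, and toss a fair coin.

- ***Case 1* (heads and $j<p$).** Let $(S_l,v_l)$, $l\le j$, be independent outputs of $\textsf{Grow}(s)$. Return
$$S=\{i\}\cup\textstyle\bigcup_lS_l,\qquad v=3^{j+1}\Psi_{t,s}D_i^j(w_s)[v_1,\dots,v_j].$$
- ***Case 2* (tails and $2\le j<p$).** Make the same calls and return
$$S=\textstyle\bigcup_lS_l,\qquad v=-3^{j+1}\Psi_{t,s}D_i^j(w_s)[v_1,\dots,v_j].$$

In all other cases, return $(\emptyset,0)$. The estimate of $\Delta_t$ is $\mathbf 1[S\subseteq U]\,v$.

An *interaction* is an output of $\textsf{Grow}(T)$, replaced by $(\emptyset,0)$ if the outermost call drew $j=0$. That case accounts for $a_U$, which we store exactly. An interaction contributes precisely when the last member of $S$ is deleted. Requests can therefore be processed one at a time, and the result does not depend on their order.

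## 4 Theoretical Analysis and Algorithm Design

We first bound the approximation error and prove that the bounds are optimal. We then derive the certification and generalization guarantees, state the algorithm, and compare costs.

### 4.1 Approximation Error Analysis

**Assumption 1 (order $p$, $1\le p\le\infty$).** Each $g_i$ is $p$ times continuously differentiable. There are known $G,R>0$ such that
$$\|D_i^j(w)\|\le G/R^j$$
for all $i$, all integers $0\le j\le p$ and all $w\in\mathcal W$. Here $\mathcal W$ is the set of points within distance $R$ of an iterate $w_t^{-U}$, for some $t$ and $U$.

Order 1 corresponds to the Lipschitz and smoothness conditions of Qiao et al. Order 2 adds the Lipschitz Hessian used by Newton-type methods. By Cauchy's estimates, order $\infty$ holds when the gradients have bounded holomorphic extensions to a fixed complex neighborhood of the iterates. This includes regularized logistic regression with bounded features, with constants independent of $n$ and $d$.

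Define the conditioning parameter and the *deleted mass*
$$\kappa=\max\{1,\tau G/R\},\qquad\alpha(U)=\max_t\sum_{s<t}\ \sum_{i\in\mathcal B_s\cap U}\pi_t(s,i).$$
For $\lambda$-strongly convex, $M$-smooth losses with $\eta_t<1/M$, we may take $\rho_t=1-\lambda\eta_t$. The sum defining $\tau$ then telescopes, and $\tau=1/\lambda$ is valid for every $T$. For non-convex losses, $\rho_t=1+\eta_tG/R$ and $\tau=\Gamma e^{\Gamma G/R}$ are always valid.

**Lemma 2.** *Let Assumption 1 hold with $p\ge2$, and let $\alpha(U)\le\alpha\le1/(400\kappa^4)$. Then*
$$\max_t\|\Delta_t\|\le2\kappa R\alpha,\qquad\|\Delta_T-a_U\|\le6\kappa^3R\alpha^2 .$$

**Lemma 3.** *Under the same hypotheses, let $(S,v)$ be an interaction and $Y=\mathbf 1[S\subseteq U]v$. Then*
$$\mathbb E\|Y\|^2\le(33\kappa^3R\alpha)^2,\qquad\|\mathbb EY-(\Delta_T-a_U)\|\le2\kappa R(2\kappa\alpha)^p .$$
*For $p=\infty$ the last bound is zero.*

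Lemma 2 is the corrected guarantee for the method of Qiao et al. Lemma 3 shows that the remainder can be estimated with small variance. Draw $N$ independent interactions $(S_l,v_l)$. Let $\Pi$ be the projection onto the centered ball of radius $6\kappa^3R\alpha^2$, and set
$$\bar w^{-U}=w_T+\sum_{u\in U}a_u+\Pi\Big(\frac1N\sum_{l:\,S_l\subseteq U}v_l\Big).\tag{3}$$

**Theorem 4 (Unlearning Guarantee).** *Let Assumption 1 hold with $p\ge2$, and let $\alpha(U)\le\alpha\le1/(400\kappa^4)$. The model (3) always satisfies $\|\bar w^{-U}-w_T^{-U}\|\le12\kappa^3R\alpha^2$. Moreover,*
$$\operatorname{err}(U)\le\frac{33\kappa^3R\,\alpha}{\sqrt N}+2\kappa R(2\kappa\alpha)^p .$$
*In expectation, precomputation takes time $O((n+N)nd)$, storage is $O((n+N)d)$, and deleting $U$ takes total time $O((m+N\alpha)d)$.*

See Appendix B.2 for the proofs. A restriction on $\alpha$ cannot be avoided as long as one expands around the learned trajectory. For example, let $g_i(w)=\arctan w\pm4$, with each sign on half of the samples, and take two full-batch steps of size one from zero. Reducing the weights of the first half by $\zeta$ gives
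$$w_2=4\zeta-(1-\zeta/2)\arctan(2\zeta),$$
whose Taylor series diverges at $\zeta=1$.

To remove the restriction, we expand around a bounded number of reference paths, one of which is close to the retrained trajectory. Closeness makes the series converge, but it does not by itself make the sampling variance finite. We control the variance by evaluating all leaves of a tree along one shared Gaussian direction, which is damped wherever the trajectory is sensitive.

**Theorem 5 (Arbitrary Forgetting Sets).** *Let Assumption 1 hold with $p=\infty$, and let $K=\max\{1,\Gamma G/R\}$. There is a constant $C_K$, depending only on $K$, with the following property. For every $N\ge1$, there is a scheme that uses no data at deletion time and satisfies, for every $U\subseteq[n]$,*
$$\mathbb E\,\bar w^{-U}=w_T^{-U},\qquad\operatorname{err}(U)\le C_KR/\sqrt N .$$
*Its output is a linear combination of at most $C_KN$ stored vectors. In expectation, it stores $C_Kn(N+n)$ further scalars, precomputes in time $O(C_K(N+n)n(d+n))$, and answers in time $O(C_K(Nd+Nm+m^2))$.*

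See Appendix B.3 for the proof. The step sizes $\eta_t=\eta q^t$ of Qiao et al. have $\Gamma\le\eta/(1-q)$. For fixed $\eta$ and $q$, Theorem 5 with $N=n$ thus gives error $O(n^{-1/2})$ for all batch sizes, training times and forgetting sets. By Proposition 1, their approximator can have constant error in this setting even for $m=2$.

Call a schedule *balanced* if $\alpha(U)\le c_0|U|/n$ for all $U$. Full-batch descent is balanced with $c_0=1$. For mini-batches, suppose each epoch splits the data into $B$ equal batches, and $\eta_s\phi_{T,s}$ varies by at most a factor $c$ within an epoch. The completed epochs then give any one sample a $\pi_t$-mass of at most $c/n$. The unfinished epoch adds at most $cB\eta_{t-1}/(n\tau)$. Hence $c_0=c(1+B\max_t\eta_t/\tau)$ is valid.

**Corollary 6.** *Let Assumption 1 hold with $p\ge2$, let the schedule be balanced, and treat $c_0,\kappa,R$ as constants. With expected precomputation $O(n^2d)$, storage $O(nd)$ and deletion time $O(md)$, one obtains*
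$$\operatorname{err}(U)=O\Big(\min\Big\{\frac{m^2}{n^2},\frac{m}{n^{3/2}}\Big\}+\Big(\frac mn\Big)^p\Big)\qquad\text{for }m\le\frac{n}{400c_0\kappa^4}.$$
*For $p=\infty$ the last term is absent. If $p=\infty$, $K=O(1)$ and $d\ge n$, the bound and the costs hold for every $m\le n$.*

*Proof.* Take $N=n$. For the stated range, use Theorem 4 with $\alpha=c_0m/n$. Beyond that range $m=\Theta(n)$, and Theorem 5 applies. ∎

### 4.2 Optimality Analysis

Say that a scheme has *size $N$* if either of the following holds.

- It keeps at most $Nd$ bits about the dataset.
- It keeps at most $N$ real vectors, and its approximation always lies in their span. The coefficients may depend on the whole dataset.

The scheme may be randomized, may use unlimited time, and receives the deleted samples. The schemes of Corollary 6 have size $O(n)$ in the second sense.

**Theorem 7 (Lower Bounds).** *Consider full-batch descent from $w_0=0$ with any step sizes such that $\eta_t\le1/2$ and $\Gamma\ge1$. In each case below, for every scheme of size $N$ there are a dataset and a set $U$ with $|U|\le m$ for which the stated bound holds. The losses are $\frac12$-strongly convex and $\frac32$-smooth, and satisfy Assumption 1 of order $p$ with $G=6$ and $R=1$.*

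*(i) Let $p=\infty$, $2\le m\le n$, $N\le n^2/1600$ and $d\ge400N$. Then, for an absolute constant $c>0$,*
$$\operatorname{err}(U)\ge c\min\Big\{\frac{m^2}{n^2},\frac{m}{n\sqrt N}\Big\}.$$

*(ii) Let $p\ge1$ and $s\ge2$ be integers, $s\le m\le n/(32N^{1/s})$ and $d\ge2^{s+8}N$. Then, for a constant $c_{p,s}>0$,*
$$\operatorname{err}(U)\ge c_{p,s}(m/n)^p .$$

See Appendix B.4 for the proof. When $n$ and $d/n$ exceed suitable constants, Corollary 6 is therefore optimal for analytic losses and all $2\le m\le n$. For finite $p$, it is optimal for $2\le m\le n^{1-\gamma}$, with any fixed $\gamma>0$.

Part (ii) also shows why we assume more smoothness than Qiao et al. In that range, under their conditions ($p=1$), no scheme of size $O(n)$ improves on the order $m/n$. With a Lipschitz Hessian alone, none improves on $m^2/n^2$.

### 4.3 Certification and Generalization Analysis

Both schemes average $N$ independent, identically distributed vectors whose second moment is at most $V^2$, with bias at most $b$. For Theorem 4, where requests are restricted to $\alpha(U)\le\alpha$, we have $V=33\kappa^3R\alpha$ and $b=2\kappa R(2\kappa\alpha)^p$. For Theorem 5, we have $V=C_KR$ and $b=0$. Given $\epsilon,\delta\in(0,1)$ and a number of releases $k$, put
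$$L=\ln\frac{12k}{\delta},\qquad\mathsf e=b+4V\sqrt{L/N},\qquad\sigma=\frac{\mathsf e\sqrt{2k\ln(2.5/\delta)}}{\epsilon}.\tag{4}$$

**Theorem 8 (Certification and Generalization Guarantee).** *Replace by zero every summand of the average whose norm exceeds $V\sqrt{N/L}$, and use the noise level (4). Then either scheme is $(\epsilon,\delta)$-certified for $k$ releases. If the population risk $F$ is $M$-smooth with infimum $F^*$, a release of the scheme (3) also satisfies*
$$\mathbb E\max_{U:\,\alpha(U)\le\alpha}F(\tilde w^{-U})-F^*\le2\big(\mathbb EF(w_T)-F^*\big)+8M\kappa^2R^2\alpha^2+2Md\sigma^2 ,$$
*where the same noise vector is used for every $U$ in the maximum.*

See Appendix B.5 for the proof. Take a balanced schedule, $p=\infty$, $k=1$, and fixed $\epsilon,\delta$. The last two terms are then
$$O\big((m/n)^2(1+d/N)\big).$$
For a fixed risk target above twice the excess risk of $w_T$, the deletion capacity is $\Omega(n\min\{1,\sqrt{N/d}\})$. An error of $m^2/n^2$ gives $n/d^{1/4}$ by the same calculation.

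With $N=d\ge n$ we use the $O(d^2)$ memory of the Hessian-based methods, and the added risk is $O(m^2/n^2)$, with no dependence on $d$. This is the order that Regehr et al. (2026) identify as the minimax unlearning penalty for $\epsilon\lesssim d$.

### 4.4 Efficient Unlearning Algorithm Design

Algorithm 1 implements (3) and keeps the three stages of Qiao et al.

> **Algorithm 1: Online Unlearning with Sampled Interactions**
>
> **Stage I: Learning.** Run SGD to obtain $w_0,\dots,w_T$.
>
> **Stage II: Precomputing.**
> 1. Compute $a_1,\dots,a_n$ and draw $N$ interactions $(S_l,v_l)$.
> 2. Keep the interactions with $0<\|v_l\|\le V\sqrt{N/L}$, and give each a counter equal to $|S_l|$.
> 3. For each sample, list the kept interactions that contain it.
> 4. Set $w\leftarrow w_T$ and $y\leftarrow0$. Discard the data and the trajectory.
>
> **Stage III: Unlearning.**
> 1. To delete $u$, set $w\leftarrow w+a_u$ and decrease every counter on the list of $u$.
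> 2. When counter $l$ reaches zero, set $y\leftarrow y+v_l/N$.
> 3. To release a model, output $w+\Pi(y)+\mathcal N(0,\sigma^2I)$.

### 4.5 Comparison to Existing Approaches

Take $N=n$ and a balanced schedule.

**Precomputation.** Each $a_u$ requires one replay of the trajectory with Hessian-vector products. An interaction requires at most two replays in expectation. No Hessian or higher-order tensor is formed.

**Storage.** Algorithm 1 stores at most $2n$ precomputed vectors, compared with $n$ for Qiao et al.

**Unlearning computation.** Deleting $m$ samples takes at most $(1+2c_0)m$ vector additions in expectation, compared with $m$.

**Error.** For $m\gg\sqrt n$, the error is smaller by a factor of order $m/\sqrt n$. The extra smoothness does not help the earlier methods. Appendix B.4 gives an instance with $p=\infty$ on which all three have error $\Omega(m^2/n^2)$.

## 5 Conclusion

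Per-sample vectors approximate the retrained SGD model to order $m^2/n^2$. Adding a comparable number of sampled interactions lowers the error to $\min\{m^2/n^2,\ m/n^{3/2}\}$ for analytic losses, at the same orders of cost. For a bounded total step size, this rate is attainable for forgetting sets of every size. In high dimension, no scheme of the same size does better.

## Appendix A: Discussion

**Limitations.** The results are theoretical, and we report no experiments. The constants in Theorem 4 are polynomial in $\kappa$, but $C_K$ is doubly exponential in $K^2$. Theorem 5 therefore settles the rate without giving a practical method. Assumption 1 excludes ReLU networks. As in Qiao et al., the certificate covers the released models and not the stored statistics.

**Future work.** We do not know whether, for strongly convex losses, the optimal rate holds for large deletion fractions uniformly in $\Gamma$. The optimal error for $d\ll N$ is also left open.

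## Appendix B: Proofs

### B.1 Detailed Proof of Proposition 1

Let $\bar x_t$ be the deleted fraction of $\mathcal B_t$. Then
$$1-w_T^{-U}=\prod_{t<T}(1-\eta_t+\eta_t\bar x_t).$$
As a polynomial in $\bar x$, this has constant term $1-w_T$, linear part $-a_U$, and nonnegative coefficients. Since $\sum_{t\ge2}\eta_t\le1/8$,
$$|\Delta_T-a_U|\ge\eta_0\eta_1\bar x_0\bar x_1\prod_{2\le t<T}(1-\eta_t)\ge\tfrac7{256}\,\bar x_0\bar x_1 .$$
In the first case $\bar x_0=\bar x_1=|U|/n$, and in the second $\bar x_0=\bar x_1=1$. ∎

### B.2 Detailed Proofs of Lemmas 2 and 3 and Theorem 4

We repeatedly use
$$\sum_{s,i}\pi_t(s,i)\le1,\qquad\sum_{s,i}\pi_t(s,i)x_i\le\alpha,\qquad G\|\Psi_{t,s}\|\le\kappa R .$$

**Proof of Lemma 2.** Let $\|v\|\le uR$ with $u\le1$. Taylor's theorem gives
$$\|f_{s,i}(v)\|\le G(x_i+u^2),\qquad\|f_{s,i}(v)-f_{s,i}(0)\|\le G(x_iu+u^2).$$
Take $u=2\kappa\alpha$. If $\|\Delta_s\|\le uR$ for all $s<t$, then (1) gives
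$$\|\Delta_t\|\le\kappa R(\alpha+4\kappa^2\alpha^2)\le uR .$$
The first claim follows by induction. Since $a_U=\sum_{s,i}\pi_T(s,i)\Psi_{T,s}f_{s,i}(0)$, we also get
$$\|\Delta_T-a_U\|\le\kappa R(\alpha u+u^2)\le6\kappa^3R\alpha^2.\qquad∎$$

**Proof of Lemma 3.** Let $X_t=\mathbf 1[S\subseteq U]v$ for an output $(S,v)$ of $\textsf{Grow}(t)$. The indicator factorizes over the union that defines $S$. Hence $X_t$ equals
$$3^{j+1}\Psi_{t,s}D_i^j(w_s)[X_s^{1},\dots,X_s^{j}],$$
multiplied by $x_i$ in Case 1 and by $-1$ in Case 2. Here the $X_s^l$ are independent copies of $X_s$. Given $(s,i)$, each admissible pair of a case and a value of $j$ has probability $3^{-j-1}$.

**(1) Second moment.** Let $\nu=6\kappa^2\alpha$. Then $3\nu\le0.045$ and $9\nu^2\le0.81\alpha$. If $\mathbb E\|X_s\|^2\le\nu R^2$ for all $s<t$, independence gives
$$\frac{\mathbb E\|X_t\|^2}{R^2}\le\kappa^2\Big(\alpha\sum_{j\ge0}3^{j+1}\nu^j+\sum_{j\ge2}3^{j+1}\nu^j\Big)=3\kappa^2\,\frac{\alpha+9\nu^2}{1-3\nu}\le\nu .$$
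Since $X_0=0$, the bound holds for all $t$. For $Y$ the term $j=0$ is absent, so
$$\frac{\mathbb E\|Y\|^2}{R^2}\le3\kappa^2\,\frac{3\nu\alpha+9\nu^2}{1-3\nu}\le\frac{3\cdot342}{0.955}\,\kappa^6\alpha^2\le(33\kappa^3\alpha)^2 .$$

**(2) Mean.** Let $\bar X_t=\mathbb EX_t$. Multilinearity and independence give
$$\bar X_t=\sum_{s,i}\pi_t(s,i)\Psi_{t,s}\hat f_{s,i}(\bar X_s),\qquad\mathbb EY=\bar X_T-a_U .$$
We have $\|\bar X_s\|\le R\sqrt\nu\le R/(8\kappa)$, and Lemma 2 gives $\|\Delta_s\|\le R/(8\kappa)$. On the ball of this radius, $\hat f_{s,i}$ has Lipschitz constant at most
$$\frac GR\Big(x_i+\sum_{j\ge2}j(8\kappa)^{1-j}\Big)\le\frac GR\Big(x_i+\frac3{8\kappa}\Big).$$
The difference $f_{s,i}-\hat f_{s,i}$ is $x_i-1$ times the Taylor remainder of $g_i$. At $\Delta_s$ it therefore has norm at most $G(2\kappa\alpha)^p$. Comparing with (1), we obtain
$$\|\bar X_t-\Delta_t\|\le\big(\kappa\alpha+\tfrac38\big)\max_{s<t}\|\bar X_s-\Delta_s\|+\kappa R(2\kappa\alpha)^p .$$
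Since $\kappa\alpha+3/8\le1/2$, induction gives $\|\bar X_t-\Delta_t\|\le2\kappa R(2\kappa\alpha)^p$. ∎

**Proof of Theorem 4.** By Lemma 2, $\Delta_T-a_U$ lies in the ball onto which $\Pi$ projects. This gives the deterministic bound, and it shows that $\Pi$ cannot increase the error. The average in (3) is a mean of $N$ independent copies of $Y$. Lemma 3 therefore gives the bound on $\operatorname{err}(U)$.

Each call of $\textsf{Grow}$ makes at most $\sum_jj\omega_j=1/2$ direct recursive calls in expectation. An interaction thus needs at most two calls in expectation. Each call applies one matrix $\Psi_{t,s}$, at cost $O(nd)$. It also evaluates one derivative, at expected cost $O(d)$, since $\sum_j\omega_jj^22^j<\infty$. The same count gives $\mathbb E|S|\le2$. This proves the bounds on precomputation and storage.

Given that a call is made, it draws an index in $U$ with probability at most $\alpha$. Hence $\mathbb E|S\cap U|\le2\alpha$. An interaction with $v\ne0$ has $S\neq\emptyset$, because its innermost calls fall under Case 1. The counters of Algorithm 1 therefore require at most $2N\alpha$ updates and at most $2N\alpha$ extra vector additions in expectation. ∎

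### B.3 Detailed Proof of Theorem 5

Set
$$J=\lceil2592K^2e^{9K^2}\rceil,\qquad\varepsilon=\frac{2KR}{\sqrt J},\qquad\theta^2=\frac{72\varepsilon^2}{R^2}=\frac{288K^2}{J}\le\frac{e^{-9K^2}}9 .$$
Discard samples that occur in no batch. Let $\nu_i=\Gamma^{-1}\sum_{s:\,i\in\mathcal B_s}\mu_s$, so that $\sum_i\nu_i=1$. Encode $U$ by the vector $y$ with $y_i=\sqrt{\nu_i}\,\mathbf 1[i\notin U]$. Then $\|y\|\le1$.

Given a path $c_0,\dots,c_T$ in $\mathbb R^d$, let $L_{t,t'}$ be the $d\times n$ matrix whose $i$-th column is
$$\nu_i^{-1/2}\sum_{t\le s<t':\,i\in\mathcal B_s}\mu_sg_i(c_s).$$
Thus $L_{t,t'}y=\sum_{t\le s<t'}\mu_s\sum_{i\in\mathcal B_s\setminus U}g_i(c_s)$. The weights $\mu_s$ in column $i$ sum to at most $\Gamma\nu_i$. If $c_s\in\mathcal W$ for $t\le s<t'$, it follows that
$$\|L_{t,t'}y\|\le G(\Gamma_{t'}-\Gamma_t),\qquad\|L_{t,t'}\|_F^2\le G^2\Gamma(\Gamma_{t'}-\Gamma_t).\tag{5}$$

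**(1) A bounded family of reference paths.** Group the times $0,\dots,T$ into blocks according to $\lfloor J\Gamma_t/\Gamma\rfloor$. Let $0=t_0<\dots<t_{J'}=T$ be the first times of the blocks. Then $J'\le J$, and $\Gamma_t-\Gamma_{t_r}<\Gamma/J$ for $t$ in block $r$.

For a matrix with singular value decomposition $L=\sum_l\sigma_lu_lv_l^\top$, in decreasing order, define
$$Q(L,y)=\sum_{l\le4J^4}\sigma_l\,[\langle v_l,y\rangle]\,u_l ,$$
where $[\cdot]$ rounds toward zero to a multiple of $1/(2J^2)$. For fixed $L$, this takes at most $(4J^2+1)^{4J^4}$ values on the unit ball. Rounding and truncation each contribute at most $\|L\|_F^2/(4J^4)$ to the squared error. Hence
$$\|Ly-Q(L,y)\|\le\|L\|_F/J^2 .\tag{6}$$

The reference path of $U$ is constant on each block and is defined by
$$c_0=w_0,\qquad c_{t_{r+1}}=c_{t_r}-Q(L_{t_r,t_{r+1}},y).$$
Enumerating the rounded coefficients lists at most $(4J^2+1)^{4J^5}$ candidate paths, without knowledge of $U$. The precomputation below is done for every candidate. The analysis concerns only the path of $U$.

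Define $e_t=w_t^{-U}-c_t$ and the defect $b_t=w_0-c_t-L_{0,t}y$. Then
$$e_t=b_t-\sum_{s<t}\mu_s\sum_{i\in\mathcal B_s\setminus U}\big[g_i(c_s+e_s)-g_i(c_s)\big].\tag{7}$$
We claim that, for all $r$ and $t$,
$$\|b_{t_r}\|\le KR/J,\qquad\|b_t\|\le2KR/J,\qquad\|e_t\|\le R/2 .\tag{8}$$

Suppose (8) holds before time $t$. For $s<t$, the segment from $c_s$ to $w_s^{-U}$ then lies in $\mathcal W$. We have
$$b_{t_{r+1}}-b_{t_r}=Q(L_{t_r,t_{r+1}},y)-L_{t_r,t_{r+1}}y .$$
By (5) and (6), each block completed by time $t$ changes the defect by at most $KR/J^2$. Within a block, the defect changes by at most $KR/J$, by (5). This gives the first two bounds at time $t$. Equation (7) gives
$$\|e_t\|\le2KR/J+(G/R)\sum_{s<t}\eta_s\|e_s\|,$$
and the same inequality holds at earlier times. By Gronwall's inequality, $\|e_t\|\le2Ke^KR/J\le R/2$. This proves (8).

**(2) Damping the sensitive directions.** Let $h=(1,y)\in\mathbb R^{n+1}$ and $A_t=[\,w_0-c_t,\ -L_{0,t}\,]$. Then $b_t=A_th$, and $A_t$ depends on $U$ only through the path. By (5) and (8), $\|w_0-c_t\|\le2KR$. Therefore
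$$\|A_t\|_F^2\le5K^2R^2,\qquad\|A_t-A_{t_r}\|\le KR/\sqrt J\quad\text{for $t$ in block $r$}.$$
Define
$$\Sigma=I+\frac{J}{K^2R^2}\sum_{r=1}^{J'}A_{t_r}^\top A_{t_r},\qquad\tilde A_t=A_t\Sigma^{-1/2},\qquad\tilde h=\Sigma^{1/2}h .$$
We have $A_0=0$, $\|\Sigma^{-1/2}\|\le1$ and $\|\tilde A_{t_r}\|\le KR/\sqrt J$. Also,
$$\|\tilde h\|^2=\|h\|^2+\frac{J}{K^2R^2}\sum_{r=1}^{J'}\|b_{t_r}\|^2 .$$
Together with (8), these facts give, for all $t$,
$$b_t=\tilde A_t\tilde h,\qquad\|\tilde h\|^2\le3,\qquad\|\tilde A_t\|\le\varepsilon,\qquad\|\tilde A_t\|_F^2\le5K^2R^2 .\tag{9}$$

**(3) A random tree for (7).** A tree at time $t$ consists of a set $S$, a list of leaf times $s_1,\dots,s_k$ and a $k$-linear map $\Lambda$. To generate it, draw $j$ with probability $\omega_j$.

- If $j=0$, there is one leaf, at time $t$. Set $S=\emptyset$ and $\Lambda=I/\omega_0$.
- If $j\ge1$, draw a pair $(s,i)$ with $s<t$ and $i\in\mathcal B_s$, each with probability $\mu_s/\Gamma$. With the remaining probability, return one leaf at time $t$ with $S=\emptyset$ and $\Lambda=0$. Otherwise generate $j$ independent trees at time $s$, concatenate their leaves, and set
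$$S=\{i\}\cup\textstyle\bigcup_lS_l,\qquad\Lambda=-\dfrac{\Gamma}{\omega_j}D_i^j(c_s)[\Lambda_1,\dots,\Lambda_j].$$

A tree has at most two nodes in expectation. Let $V_t=R^{-2}\,\mathbb E\big[\|\Lambda\|^2(\theta R)^{2k}\big]$. If $V_s\le1/6$ for all $s<t$, then
$$V_t\le\frac{\theta^2}{\omega_0}+K^2\sum_{s<t}\frac{\eta_s}{\Gamma}\sum_{j\ge1}\frac{V_s^j}{\omega_j}\le\frac32\theta^2+9K^2\sum_{s<t}\frac{\eta_s}\Gamma V_s .$$
Induction and Gronwall's inequality give
$$V_t\le\tfrac32\theta^2e^{9K^2}\le\tfrac16\quad\text{for all }t.\tag{10}$$

Let $X_t=\mathbf 1[S\cap U=\emptyset]\,\Lambda[b_{s_1},\dots,b_{s_k}]$. By (8), $\|b_s\|\le\theta R$, so $X_t$ is square integrable by (10). Multilinearity and independence give
$$\mathbb EX_t=b_t-\sum_{s<t}\mu_s\sum_{i\in\mathcal B_s\setminus U}\ \sum_{j\ge1}D_i^j(c_s)[\mathbb EX_s,\dots,\mathbb EX_s].$$
Since $\|e_s\|\le R/2$, Assumption 1 implies that the Taylor series of $g_i$ at $c_s$ converges to $g_i(c_s+e_s)$. Comparison with (7) shows, by induction, that $\mathbb EX_t=e_t$.

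**(4) One Gaussian direction for all leaves.** Draw a tree at time $T$ and an independent $\xi\sim\mathcal N(0,I_{n+1})$. Define
$$P(z)=\Lambda[\tilde A_{s_1}z,\dots,\tilde A_{s_k}z].$$
This is a homogeneous polynomial of degree $k$. We store $P(\xi)$, which does not require $U$. At deletion time we form
$$Y=\mathbf 1[S\cap U=\emptyset]\ \frac{\|\tilde h\|^k}{k!}\,\mathrm{He}_k\Big(\frac{\langle\xi,\tilde h\rangle}{\|\tilde h\|}\Big)\,P(\xi),$$
where $\mathrm{He}_k$ is the probabilists' Hermite polynomial.

For a unit vector $u$, Gaussian integration by parts gives
$$\mathbb E\big[\mathrm{He}_k(\langle\xi,u\rangle)P(\xi)\big]=\mathbb E\,\partial_u^kP(\xi)=k!\,P(u).$$
Hence $\mathbb E_\xi Y=\mathbf 1[S\cap U=\emptyset]P(\tilde h)=X_T$.

To bound the second moment, let $\sigma_l$ be the singular values of $\tilde A_t$. By (9) and the inequality $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,
$$\mathbb E\exp\frac{\|\tilde A_t\xi\|^2}{4\varepsilon^2}=\prod_l\Big(1-\frac{\sigma_l^2}{2\varepsilon^2}\Big)^{-1/2}\le e^{5J/8}.$$
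Thus $\mathbb E\|\tilde A_t\xi\|^{4k}\le(2k)!\,(4\varepsilon^2)^{2k}e^{5J/8}$. Hölder's inequality and $(2k)!\le4^k(k!)^2$ now give
$$\big(\mathbb E_\xi\|P(\xi)\|^4\big)^{1/2}\le\|\Lambda\|^2\,k!\,(8\varepsilon^2)^k\,e^{5J/16}.$$

Gaussian hypercontractivity states that $\|f\|_4\le3^{k/2}\|f\|_2$ for a polynomial $f$ of degree $k$ (Janson, 1997, Theorem 5.10). Since $\mathbb E\,\mathrm{He}_k^2=k!$, it gives $(\mathbb E\,\mathrm{He}_k^4)^{1/2}\le3^kk!$. By the Cauchy–Schwarz inequality and $\|\tilde h\|^2\le3$,
$$\mathbb E_\xi\|Y\|^2\le\frac{3^k}{(k!)^2}\cdot3^kk!\cdot\|\Lambda\|^2k!\,(8\varepsilon^2)^ke^{5J/16}=e^{5J/16}\|\Lambda\|^2(\theta R)^{2k}.$$
Averaging over the tree and using (10), we obtain
$$\mathbb E\|Y\|^2\le e^{5J/16}R^2/6,\qquad\mathbb EY=e_T .$$
Let $\bar w^{-U}$ be $c_T$ plus the mean of $N$ independent copies of $Y$. It is unbiased and has the claimed error.

**(5) Costs.** For each candidate path we store $c_T$, the matrix $\Sigma$, and the right singular vectors used by $Q$. For each of its $N$ trees we store $S$, $k$, $P(\xi)$ and $\Sigma^{1/2}\xi$. The matrix computations take time $O(Jn^2(d+n))$ per path. Each tree takes expected time $O(Jn(d+n))$.

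The vector $h$ differs in at most $m$ coordinates from its value $h_\emptyset$ for $U=\emptyset$. We also store the value of each required linear form at $h_\emptyset$, together with $\Sigma h_\emptyset$ and $h_\emptyset^\top\Sigma h_\emptyset$. Each coefficient $\langle v_l,y\rangle$ needed to select the path then costs $O(m)$. So does each $\langle\xi,\tilde h\rangle=\langle\Sigma^{1/2}\xi,h\rangle$. Computing $\|\tilde h\|^2=h^\top\Sigma h$ costs $O(m^2)$, and the final sum costs $O(Nd)$. The number of paths depends only on $K$. ∎

### B.4 Detailed Proof of Theorem 7

We construct a dataset whose retrained models spread over many directions. A random rotation then makes these directions expensive to store.

**(1) The losses.** Fix integers $s\ge2$ and $k,b\ge1$ with $skb\le n/2$. Let $D=k^s$, and write
$$w=(u^1,\dots,u^s,v)\in(\mathbb R^k)^s\times\mathbb R^D .$$
Let $\chi$ be a fixed smooth function that equals one on $[0,16]$ and zero on $[25,\infty)$. Define
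$$P(w)=\langle v,u^1\otimes\dots\otimes u^s\rangle,\qquad\varphi(w)=P(w)\chi(\|w\|^2).$$
The form $P$ is multilinear with norm one, so the derivatives of $\varphi$ have bounds independent of $k$. Given an integer $p'\ge1$, choose $\gamma=\gamma(p',s)>0$ such that $\gamma\|D^j\varphi\|\le1/2$ for $1\le j\le p'+1$. For $0<\varrho\le1$, put
$$\psi(w)=\gamma\varrho^{p'+1}\varphi(w/\varrho).$$
Then $\|D^j\psi\|\le\varrho^{p'+1-j}/2$ for these $j$.

For each $(l,j)\in[s]\times[k]$, create a group of $b$ samples with loss $\frac12\|w\|^2+u^l_j$. Give each of the other $n'\ge n/2$ samples the loss
$$\tfrac12\|w\|^2-\frac b{n'}\sum_{l,j}u_j^l-\psi(w).$$

All Hessians lie between $I/2$ and $3I/2$, and $\|g_i(0)\|\le1$. For any $U$, with $\lambda'=1-|U|/n$,
$$\|w_{t+1}^{-U}\|\le(1-\eta_t\lambda'/2)\|w_t^{-U}\|+\eta_t\lambda' .$$
All iterates therefore have norm at most 2. With $R=1$, the set $\mathcal W$ lies in the ball of radius 3, and Assumption 1 of order $p'$ holds with $G=6$. If $s=p'=2$ and $\varrho=1$, the losses are cubic polynomials on the ball of radius 4, so the assumption holds with order $\infty$.

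**(2) The retrained models.** Choose sets $A_1,\dots,A_s\subseteq[k]$ of size $a$. Let $U$ consist of the groups $(l,j)$ with $j\in A_l$. Then $|U|=sab$ and $\lambda'\ge1/2$. With $r=b/n$, retraining reads
$$w^{-U}_{t+1}=(1-\eta_t\lambda')w^{-U}_t+\eta_t\Big[r(\mathbf 1_{A_1},\dots,\mathbf 1_{A_s},0)+\frac{n'}n\nabla\psi(w_t^{-U})\Big].$$
We will take either $\varrho=1$, or $a=1$ and $\varrho=r\sqrt s$. In the second case the bracket has norm at most $3\varrho/2$. In both cases $\|w_t^{-U}\|\le3\varrho$, so $\psi=\gamma\varrho^{p'-s}P$ near the iterates.

By induction, the iterates have the form
$$u_t^l=x_t\mathbf 1_{A_l},\qquad v_t=y_t\,\mathbf 1_{A_1}\otimes\dots\otimes\mathbf 1_{A_s}.$$
The scalars $x_t,y_t$ are nonnegative, do not depend on the choice of the sets, and satisfy
$$x_{t+1}\ge(1-\eta_t\lambda')x_t+\eta_tr,\qquad y_{t+1}\ge(1-\eta_t\lambda')y_t+\tfrac12\eta_t\gamma\varrho^{p'-s}x_t^s .$$

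Let $t^*$ be the first time with $\Gamma_{t^*}\ge1/4$. Then $\Gamma-\Gamma_{t^*}\ge1/4$ as well. Over steps of total size at least $1/4$, the recursion $z\mapsto(1-\eta_t\lambda')z+\eta_t$ takes zero to at least $1-e^{-1/8}\ge1/9$. Hence $x_t\ge r/9$ for $t\ge t^*$. Applying the same fact to $y_t$ from time $t^*$ on, we obtain
$$v_T=\beta\,\xi,\qquad\xi=a^{-s/2}\,\mathbf 1_{A_1}\otimes\dots\otimes\mathbf 1_{A_s},\qquad\beta\ge\frac{\gamma\,\varrho^{p'-s}r^sa^{s/2}}{2\cdot9^{s+1}}.\tag{11}$$

**(3) Parameters.** Draw the sets $A_l$ independently and uniformly.

For part (i), take $s=p'=2$, $\varrho=1$ and
$$k=2\lceil4\sqrt N\rceil,\qquad b=\min\{\lfloor m/2\rfloor,\lfloor n/(4k)\rfloor\},\qquad a=\min\{\lfloor m/(2b)\rfloor,k/2\}.$$
Then $8\sqrt N\le k\le10\sqrt N\le n/4$. It follows that $b\ge\min\{m,n/\sqrt N\}/80$ and $m/16\le ab\le m/2$. By (11),
$$\beta\ge c\min\{m^2/n^2,\ m/(n\sqrt N)\}.$$
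The smallest eigenvalue of $\mathbb E\,\mathbf 1_{A_l}\mathbf 1_{A_l}^\top$ is $a(k-a)/(k(k-1))$, which is at least $a/(2k)$.

For part (ii), take $p'=p$, $a=1$, $b=\lfloor m/s\rfloor$, $k=\lceil(64N)^{1/s}\rceil$ and $\varrho=r\sqrt s$. Then $k\le16N^{1/s}$, so $skb\le n/2$. Also $D\le2^{s+6}N$. By (11), $\beta\ge c_{p,s}(m/n)^p$. Here $\xi$ is a uniformly random coordinate vector.

In both parts, $|U|\le m$ and
$$\mathbb E\,\xi\xi^\top\succeq\frac{I}{4D},\qquad64N\le D\le d/4,\qquad sk\le D .\tag{12}$$

Let $d'=d-sk$, so that $d'\ge\max\{2D,d/2\}$. Let $O$ be a $d'\times D$ matrix with orthonormal columns. Embed the instance in $\mathbb R^d$ by writing $w=(u,v')$, replacing $\psi$ by $\psi(u,O^\top v')$, and keeping the term $\frac12\|w\|^2$. All bounds above remain valid, and now $v_T'=\beta O\xi$. The deleted samples do not depend on $O$.

**(4) Schemes that keep $N$ vectors.** Fix $O$ and the randomness of the scheme. Apply the map $(u,v')\mapsto O^\top v'$ to the stored vectors. Their images span a subspace of $\mathbb R^D$ of dimension at most $N$. By (12), the mean squared distance from $\beta\xi$ to this subspace is at least
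$$\beta^2(D-N)/(4D)\ge\beta^2/8 .$$

**(5) Schemes that keep $Nd$ bits.** Fix the randomness of the scheme and one memory state. The output is then a fixed function of $U$. Suppose it has root mean square error at most $\beta/4$, over the random $U$, for both $O$ and $O'$. By (12),
$$\frac{\beta\|O-O'\|_F}{2\sqrt D}\le\frac\beta2,\qquad\text{so}\qquad\operatorname{tr}(O^\top O')\ge D/2 .$$

Now fix $O'$ and let $O$ be uniformly random. Given the earlier columns, column $o_j$ is uniform on the unit sphere of a subspace of dimension at least $d'/2$. Its conditional moment generating function therefore satisfies $\mathbb Ee^{\vartheta\langle o_j,o_j'\rangle}\le e^{\vartheta^2/d'}$. Markov's inequality with $\vartheta=d'/4$ gives
$$\Pr\big[\operatorname{tr}(O^\top O')\ge D/2\big]\le e^{-Dd'/16}\le e^{-2Nd}.$$
There are at most $2^{Nd+1}$ memory states. With probability at least $1/2$ over $O$, none of them has error at most $\beta/4$. The mean squared error over $O$ and $U$ is thus at least $\beta^2/32$.

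In either model, averaging over the randomness of the scheme gives a pair $(O,U)$ with $\operatorname{err}(U)^2\ge\beta^2/32$. ∎

**The earlier methods.** For $2\le m\le n/2$, take $s=p'=2$, $k=a=\varrho=1$ and $b=\lfloor m/2\rfloor$. The learned model is zero and minimizes the empirical risk. At zero, all Hessians equal $I$, and the deleted gradients have no $v$-component. The three earlier methods in Table 1 therefore all return $v=0$. By (11), their error is $\Omega(m^2/n^2)$. This bound is uniform in $T$, so it also holds relative to the retrained minimizer.

### B.5 Detailed Proof of Theorem 8

We use three published results.

- **Bernstein's inequality in Hilbert space** (Pinelis, 1994, Theorem 3.4). Let $Z_l$ be independent and centered, with $\|Z_l\|\le A$ and $\sum_l\mathbb E\|Z_l\|^2\le B^2$. Then
$$\Pr\Big[\Big\|\sum_lZ_l\Big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2B^2+2Ax/3}\Big).$$
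- **The Gaussian mechanism** (Dwork & Roth, 2014, Theorem A.1). Let $\epsilon<1$. Two Gaussians with covariance $\sigma^2I$ and means at distance at most $x$ are $(\epsilon,\delta')$-indistinguishable if $\sigma\ge x\sqrt{2\ln(1.25/\delta')}/\epsilon$.
- **Adaptive composition** (Dong et al., 2022). A sequence of $k$ adaptively chosen Gaussian releases with covariance $\sigma^2I$, each with mean shift at most $x$, is no more distinguishable than one such release with shift $\sqrt k\,x$.

**(1) A fixed request.** Let $Y_l$ be the original summands and $Y_l'$ the truncated ones. Truncation changes the mean by at most
$$\frac{V^2}{V\sqrt{N/L}}=V\sqrt{L/N}.$$
Apply Bernstein's inequality to $Y'_l-\mathbb EY'_l$ with $A=2V\sqrt{N/L}$, $B^2=NV^2$ and $x=3V\sqrt{NL}$. The exponent is $-3L/2$. For each fixed admissible $U$, it follows that
$$\Pr\big[\|\bar w^{-U}-w_T^{-U}\|>\mathsf e\big]\le2e^{-L}=\frac{\delta}{6k}.$$

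**(2) Adaptive requests.** Include the stored statistics in the sample space. Under $\mathsf I$ they are drawn but never used. Let $\mathcal E$ be the event that the approximation for some requested set has error greater than $\mathsf e$. Under $\mathsf I$ the requests are independent of the statistics, so $\mathsf I(\mathcal E)\le\delta/6$.

Define a hybrid law $\mathsf H$. It centers each release at $\bar w^{-U_j}$ if the error is at most $\mathsf e$, and at $w_T^{-U_j}$ otherwise. For every value of the statistics, the two Gaussian results and (4) show that $\mathsf H$ and $\mathsf I$ are $(\epsilon,\delta/2)$-indistinguishable. The same then holds for the joint laws.

The laws $\mathsf P$ and $\mathsf H$ agree outside $\mathcal E$, and hence give $\mathcal E$ the same probability. For any event $A$,
$$\mathsf P(A)\le\mathsf H(A\cup\mathcal E)\le e^\epsilon\big(\mathsf I(A)+\delta/6\big)+\delta/2\le e^\epsilon\mathsf I(A)+\delta,$$
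$$\mathsf I(A)\le\mathsf I(A\setminus\mathcal E)+\delta/6\le e^\epsilon\mathsf H(A\setminus\mathcal E)+2\delta/3\le e^\epsilon\mathsf P(A)+\delta .$$

**(3) Generalization.** Smoothness gives $\|\nabla F(w)\|^2\le2M(F(w)-F^*)$. Hence, for all $w$ and $v$,
$$F(w+v)-F^*\le2(F(w)-F^*)+M\|v\|^2 .$$
For every admissible $U$ and every value of the statistics, (3) satisfies
$$\|\bar w^{-U}-w_T\|\le\kappa R\alpha+6\kappa^3R\alpha^2\le2\kappa R\alpha .$$
Let $\mathbf n$ be the noise vector. Take $w=w_T$ and $v=\bar w^{-U}-w_T+\mathbf n$, so that $\|v\|^2\le8\kappa^2R^2\alpha^2+2\|\mathbf n\|^2$ for all such $U$. Taking the maximum over $U$ and then expectations, with $\mathbb E\|\mathbf n\|^2=d\sigma^2$, proves the bound. ∎
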